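# Relative Error Multidimensional Scaling Is Hard to Approximate in the Plane and on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional scaling often measures errors relative to the target distances, as in the Kamada–Kawai stress and in Sammon's mapping. Bakshi, Cohen-Addad, Hopkins, Jayaram and Lattanzi asked for a constant factor approximation of the Kamada–Kawai stress that remains efficient for large aspect ratios. We prove that in the plane this stress is NP-hard to approximate within a power of the number of objects, even when the aspect ratio is polynomial and every triangle inequality holds up to a factor $1+\epsilon$. Under the Exponential Time Hypothesis, a polylogarithmic aspect ratio already excludes a constant factor. We also exclude constant factors for the Kamada–Kawai stress on the line, for Sammon's mapping in the plane, and for Sammon's mapping of Euclidean data from $\mathbb R^4$ to $\mathbb R^3$.

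**Keywords:** Multidimensional Scaling; Relative Error; Kamada–Kawai Stress; Sammon Mapping; Hardness of Approximation.

## 1. Introduction

Multidimensional scaling represents $n$ objects by points of $\mathbb R^k$ whose distances match given dissimilarities. The basic quality measure is the raw stress, the sum of the squared errors on the distances [1]. Large dissimilarities dominate this sum, and the errors are therefore often normalized. Sammon's mapping [2] divides each squared error by the dissimilarity. The Kamada–Kawai (KK) stress [3] divides it by the squared dissimilarity, and is thus a sum of squared relative errors.

Those measures are used mainly for data visualization and graph drawing, which makes the plane the case of greatest interest. They are minimized in practice by local search.

The known guarantees for the KK stress involve an additive error. Let OPT be the optimal stress divided by the number of pairs, and let $\Delta$ be the ratio of the largest dissimilarity to the smallest one. The value $\mathrm{OPT}+O(1/k)$ can be reached in polynomial time [4]. Demaine et al. [5] reach $\mathrm{OPT}+\epsilon$ in time $n^2\exp((\Delta/\epsilon)^{O(1)})$, and deduce an approximation scheme for graphs of small diameter. They also exclude a fully polynomial scheme. Bakshi et al. [6] reach $\tilde O(\log\Delta)\,\mathrm{OPT}^{\Omega(1)}+\epsilon$ for arbitrary dissimilarities, in time quasi-polynomial in $\Delta$. Their Problem 3.1 asks for a constant factor approximation that runs in polynomial time for superlogarithmic aspect ratios.

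Related objectives do not suggest an answer. In fixed dimension, the raw stress has an additive approximation scheme [7] and the number of violated distances has a multiplicative one [8, 9]. The worst case distortion is hard to approximate within a polynomial factor [10], but a single bad pair is enough to make it large.

We give a negative answer to the question of [6]. Section 2 fixes the notations. Section 3 shows that a reduction may give masses to the objects and prescribe all their coordinates but one. Section 4 contains the main result: the KK stress in the plane is NP-hard to approximate within $n^c$ for some $c>0$, even for dissimilarities that almost satisfy the triangle inequality. It also treats polylogarithmic aspect ratios. Section 5 excludes constant factors on the line, when the aspect ratio is unrestricted. Section 6 excludes them for Sammon's mapping, and more generally for normalization by any rational power of the dissimilarity strictly between 0 and 2.

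## 2. General setting and notations

The dimension $k$ and a rational exponent $\alpha\in(0,2]$ are fixed. Constants in $O(\cdot)$ may depend on them. An **instance** is a family of dissimilarities $d_{ij}=d_{ji}>0$, for $i\ne j$. A **layout** is a family of points $x_i\in\mathbb R^k$. We write $\ell_{ij}=\|x_i-x_j\|$ and call $\ell_{ij}-d_{ij}$ the **residual** of the pair. A pair is **exact** if its residual is zero.

In intermediate steps the objects, then called **sites**, have **masses** $m_i>0$. The stress is

$$
E(x)=\sum_{i<j}m_im_j\frac{(\ell_{ij}-d_{ij})^2}{d_{ij}^{\alpha}},
$$

and its minimum is $E^*$. All our theorems concern **ordinary** instances, in which every mass is 1. The KK stress corresponds to $\alpha=2$, and Sammon's stress, up to normalization, to $\alpha=1$. Notice that $d_{ij}$ is both a target and a weight: a small dissimilarity ties two sites strongly together, even when their masses are small.

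An instance is an **$\epsilon$-metric** if $d_{ij}\le(1+\epsilon)(d_{il}+d_{lj})$ for all distinct $i,j,l$. This is a condition on triangles only, and does not mean that $d$ is within a factor $1+\epsilon$ of a metric.

We will often use two consequences of $\ell^2-d^2=(\ell-d)(\ell+d)$, for $\ell\ge0$ and $d>0$:

$$
|\ell-d|\le|\ell^2-d^2|/d, \tag{1}
$$

$$
|\ell^2-d^2|\le3d\,|\ell-d|\quad\text{whenever }|\ell-d|\le d. \tag{2}
$$

Hardness refers to estimating the optimal value. It implies hardness of finding a layout of the same quality. We start from two problems.

A **balanced system** is a list of equations $s_a+s_b+s_c+s_f=0$ in variables with values $\pm1$. Deciding whether it has a solution is NP-complete. Indeed, not-all-equal 3-SAT without negations is NP-complete [11], and three signs are not all equal exactly when a fresh fourth sign can make the sum zero.

**Min-UnCut** asks for the smallest number $U$ of edges of a graph whose ends receive the same sign, over all assignments of signs to the vertices. A recent preprint [12] proves that, for every constant $C>1$, approximating Min-UnCut within a factor $C$ is NP-hard on simple unweighted graphs. This was known before under the Unique Games Conjecture [13]. The case $U=0$ is easy to recognize, so we assume $U\ge1$. Section 4 does not use [12] or [13].

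## 3. Elimination of masses and of prescribed coordinates

Reductions are easier to design when each site has a mass and a single free coordinate. We show here that ordinary instances can simulate both features. Replicated objects and heavy anchors already appear in the NP-hardness proofs of [5, 14]. We need in addition anchors that fix $k-1$ coordinates and leave the last one free, which is obtained by moving them far away.

### 3.1. Masses

**Proposition 1.** *Let $K$ satisfy $Km_i\ge1$ for all $i$. Put $n_i=\lceil Km_i\rceil$, $n=\sum_in_i$ and $\eta=\min(1,\min d_{ij})/(4n)$. Replace each site $i$ by objects $(i,1),\dots,(i,n_i)$. Let $d'$ be an ordinary instance on those objects such that*

1. *$d'((i,a),(i,a'))=\gamma|a-a'|$, for some $0<\gamma\le\eta/n$;*
2. *$|d'((i,a),(j,a'))-d_{ij}|\le\eta$ for $i\neq j$.*

*Then its optimal stress $E'^*$ satisfies $E'^*\le32K^2E^*+1$ and $K^2E^*\le8E'^*+1$.*

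*Proof.* For objects from different sites, $d'^{-\alpha}$ and $d_{ij}^{-\alpha}$ are within a factor 4 of each other. Moreover $\eta^2/d_{ij}^\alpha\le1/(16n^2)$.

Given a layout $x$ of the sites, place $(i,a)$ at $x_i+a\gamma e_1$, where $e_1$ is the first basis vector. Pairs from one site are exact. Any other residual differs from that of the corresponding sites by at most $2\eta$. Its term is therefore at most $8(\ell_{ij}-d_{ij})^2/d_{ij}^\alpha+2/n^2$. Summing and using $n_i\le2Km_i$ gives the first inequality.

Conversely, given a layout of the objects, place each site at one of its objects, chosen uniformly and independently. The same comparison of terms, with $Km_i\le n_i$, bounds the expectation of $K^2E$ by $8E'+1$. ∎

We use two choices of $d'$, both with $\gamma$ rational and of order $\eta/n$. In general, all pairs from sites $i\neq j$ receive the same rational number in $[d_{ij},d_{ij}+\eta]$. An $\epsilon$-metric then gives a $2\epsilon$-metric, provided $1/n\le\epsilon\le1$. When $d_{ij}=\|y_i-y_j\|$ for points $y_i$ of a Euclidean space, we can instead take equally spaced rational points on a short segment near each $y_i$. The instance then remains Euclidean.

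### 3.2. Prescribed coordinates

Let $k\ge2$. A **height problem** is an instance with masses in which each site also has a **position** $p_i\in\mathbb R^{k-1}$ and a **nominal height** $b_i\ge0$. For real heights $h_i$, let $G(h)$ be the stress of the layout $x_i=(p_i,h_i)$. For signs $s_i=\pm1$, let $H(s)=G((s_ib_i)_i)$. The minima are $G^*$ and $H^*$.

The problem is **$D$-bounded** if $\sum_im_i$ and all the numbers $1/m_i$, $d_{ij}$, $1/d_{ij}$, $\|p_i\|$ and $b_i$ are at most $D$. We always take $D$ larger than a suitable constant.

Put $\Lambda=D^{12}$. For $1\le l\le k-1$, we add two **anchors** $A_l$ and $B_l$ of mass $\Lambda^{1+\alpha}$, with positions $\Lambda e_l$ and $-\Lambda e_l$ and nominal height 0. For an anchor $A$ and any other site $i$, we set

$$
d_{Ai}^2=\|p_A-p_i\|^2+b_i^2 .
$$

**Proposition 2.** *Let $E$ be the stress of a $D$-bounded height problem with its anchors, all coordinates being free.*

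1. *If $|h_i|\le D$ for all $i$, then $E^*\le G(h)+1/D$.*
2. *If $E(x)\le D$, then $G^*\le2E(x)+1/D$.*

*Proof.* Every dissimilarity involving an anchor lies in $[\Lambda/2,2\Lambda]$.

For the first claim, place the original sites at $(p_i,h_i)$ and the anchors at $(p_A,0)$. Pairs of anchors are exact. By (1), the residual between an anchor and an original site is at most $2D^2/\Lambda$ in absolute value. Those pairs contribute $O(\Lambda^{1+\alpha}D\cdot D^4\Lambda^{-2-\alpha})=O(D^{-7})$.

For the second claim, a pair containing an anchor has a product of masses at least $\Lambda^{1+\alpha}/D$. Its residual is thus at most $2D\Lambda^{-1/2}$ in absolute value, and (2) gives $|\ell^2-d^2|\le12D\Lambda^{1/2}$.

Let $f_l=(x_{A_l}-x_{B_l})/(2\Lambda)$. For all sites $i,j$, anchors included,

$$
4\Lambda\langle x_i-x_j,f_l\rangle=\ell_{iB_l}^2-\ell_{iA_l}^2-\ell_{jB_l}^2+\ell_{jA_l}^2 .
$$

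With $d$ in place of $\ell$ and the convention $d_{ii}=0$, the right hand side equals $4\Lambda\langle p_i-p_j,e_l\rangle$. Therefore

$$
|\langle x_i-x_j,f_l\rangle-\langle p_i-p_j,e_l\rangle|\le12D^{-5}. \tag{3}
$$

Applied to opposite anchors, (3) shows that the Gram matrix of the $f_l$ is $I+O(D^{-5})$. Hence the $f_l$ span a hyperplane, on which the map $z\mapsto(\langle z,f_l\rangle)_l$ preserves norms up to a factor $1+O(D^{-5})$. Let $P$ be the orthogonal projection onto this hyperplane. For original sites, (3) now gives

$$
\|P(x_i-x_j)\|=\|p_i-p_j\|+O(D^{-4}).
$$

Let $h_i$ be the coordinate of $x_i$ along a unit normal to the hyperplane. The distance between $(p_i,h_i)$ and $(p_j,h_j)$ is $\ell_{ij}+O(D^{-4})$. As $\sum_{i<j}m_im_jd_{ij}^{-\alpha}\le D^4$ over the original sites, we obtain $G(h)\le2E(x)+O(D^{-4})$. ∎

### 3.3. From height problems to ordinary instances

**Proposition 3.** *From a $D$-bounded height problem, one can build in polynomial time in $D$ an ordinary instance and a number $K$ with the following properties. The number $n$ of objects and the aspect ratio are $D^{O(1)}$, and $D\le n\le2K^2/D$. Writing the optimal stress as $K^2Q$, we have*

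$$
Q=O(G(h)+1/D)\ \text{ whenever }\max_i|h_i|\le D,\qquad \min(G^*,D)=O(Q+1/D). \tag{4}
$$

*If $b_i\ge1$ for all $i$, one can obtain instead*

$$
Q=O(H^*+1/D),\qquad\min(H^*,D)=O(Q+1/D). \tag{5}
$$

*Proof.* For (4), add the anchors and apply Propositions 2 and 1 with $K=\lceil D\sum_im_i\rceil$, where the sum includes the anchors.

For (5), first add a site $o$ of mass $D^{12}$, with $p_o=0$, $b_o=0$ and $d_{oi}^2=\|p_i\|^2+b_i^2$. The new height problem $G'$ is $2D^{12}$-bounded. The heights $h_o=0$, $h_i=s_ib_i$ give $G'(h)=H(s)$.

Conversely, suppose that $G'(h)\le D$, and translate the heights so that $h_o=0$. The residual of $(o,i)$ is $O(D^{-4})$. By (2) and $b_i\ge1$, we get $\big||h_i|-b_i\big|\le|h_i^2-b_i^2|=O(D^{-3})$. The signs $s_i$ of the $h_i$ then satisfy $H(s)\le2G'(h)+O(D^{-2})$. It remains to apply (4) to $G'$. ∎

Suppose that the $d_{ij}$ are the distances between points $(p_i,v_i)$ with $\|v_i\|=b_i$. The added sites then correspond to points $(p,0)$ of the same space, and the final instance can be taken Euclidean.

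## 4. The Kamada–Kawai stress in the plane

In this section $k=2$ and $\alpha=2$. The term of a pair is $m_im_j\xi_{ij}^2$, where $\xi_{ij}=\ell_{ij}/d_{ij}-1$ is the relative error.

We represent an equation by a closed chain of four rigid rods, each of which goes up or down by one unit. Encoding a signed sum by a closed chain is an idea of Saxe [15], in a setting where most pairs have no prescribed distance. Here every pair contributes to the stress. We use the fact that a bounded vertical displacement changes a nearly horizontal distance $r$ by only $O(1/r)$.

The main difficulty in the plane is that the positions lie on a line, so the wires that carry the variables between the equations have to overlap. We give them very small masses, which makes overlapping cheap. We make them hard to break through the weights, by shortening the dissimilarities between their nearby sites.

### 4.1. Construction

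Consider a balanced system with $N$ equations. Its variable occurrences, or **slots**, are numbered $j=1,\dots,4N$, equation by equation. Let $v(j)$ be the variable in slot $j$. Fix an integer $q\ge4$ and a sufficiently large even integer $Y\ge N^3$, and put

$$
W=Y^{6q},\qquad X=WY,\qquad c_j=(2j-1)X,\qquad\mu=Y^{-6}/W .
$$

**Rods.** Rod $j$ has one site at each integer position from $c_j-X+W$ to $c_j+X-W-1$, with nominal height 0. Let $\chi_i\in\{0,1\}$ be the parity of the position of site $i$. Each rod starts at an even position and ends at an odd one. Consecutive rods are separated by a gap of length $2W+1$. The masses are as follows.

- In each equation, the first site of the first rod and the last site of the fourth rod are **posts**, of mass $X^2$.
- The other end sites, and the sites at $c_j$ and $c_j+1$, have mass $W^2$.
- The remaining sites are **light**, of mass $\sqrt{2X}$.

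**Wires.** Each variable has a wire, with one site at each integer position from 0 to $8NX$ and nominal height $W$. The site of wire $v(j)$ at position $c_j$ is the **probe** of slot $j$ and has mass 1. The other wire sites are **light**, of mass $\mu$.

**Dissimilarities.** With $r=|p_i-p_l|$, they are given by the following table.

| Sites $i$ and $l$ | $d_{il}$ |
|---|---|
| same rod | $\sqrt{r^2+(\chi_i-\chi_l)^2}$ |
| different rods | $r$ |
| $i$ on a rod, $l$ on a wire | $\sqrt{r^2+(W-\chi_i)^2}$ |
| different wires | $\sqrt{r^2+2W^2}$ |
| same wire | $\psi(r)=r\min(1,r/W)^{1/q}$ |

For fixed $q$, this height problem is $D$-bounded for some $D\ge W+2$ that is polynomial in $Y$.

### 4.2. Systems with a solution

**Proposition 4.** *If the system has a solution, there are heights with $|h_i|\le W+2$ and $G(h)=O(1/Y)$.*

*Proof.* Let $s$ be a solution, and put $\sigma_0=0$ and $\sigma_j=s_{v(1)}+\dots+s_{v(j)}$. Then $|\sigma_j|\le2$, and $\sigma_j=0$ when $j$ is a multiple of 4. We use the following heights:

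- $\sigma_{j-1}+s_{v(j)}\chi_i$ for site $i$ of rod $j$;
- $\sigma_{j-1}+s_{v(j)}W$ for the probe of slot $j$;
- $s_vW$ for the light sites of wire $v$.

Four kinds of pairs are exact: two sites of one rod, two posts, the two sites bordering a gap, and a probe with a site of the rod of its own slot.

The total mass of the rods is $O(NX^2)$, and that of their light sites is $O(NX^{3/2})$. The light wire sites have total mass $\omega=O(N^2X\mu)=O(N^2Y^{-5})$. By (1), $|\xi|\le|\ell^2-d^2|/d^2$. This gives the following bounds for the pairs that are not exact.

| Pairs | $\lvert\ell^2-d^2\rvert$ | $d\ge$ | Sum of mass products | Contribution |
|---|---|---|---|---|
| two rods, some light site | $O(1)$ | $W$ | $O(N^2X^{7/2})$ | $O(N^2Y^4X^{-1/2})$ |
| two rods, no light site | $O(1)$ | $X$ | $O(N^2W^2X^2)$ | $O(N^2Y^{-2})$ |
| probe, rod of another slot | $O(W)$ | $X$ | $O(N^2X^2)$ | $O(N^2Y^{-2})$ |
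| two probes | $O(W^2)$ | $X$ | $O(N^2)$ | $O(N^2Y^{-4})$ |
| light wire site, rod | $O(W)$ | $W-1$ | $O(\omega NX^2)$ | $O(N^3Y^{-3})$ |

The second row uses the exactness of pairs of posts and of pairs bordering a gap. As $X\ge Y^{25}$ and $N^3\le Y$, each contribution is $O(1/Y)$.

There remain the pairs of wire sites in which at least one site is light. On different wires, $\xi=O(1)$. On one wire, $\ell\le r+2\le3r$, so that $\xi^2\le9\max(1,W/r)^{1/2}$ because $q\ge4$. For a fixed wire site $i$, the sum of $m_l\xi_{il}^2$ over the light wire sites $l$ is therefore

$$
O\Big(\omega+\mu\sum_{r=1}^W\sqrt{W/r}\Big)=O(\omega+Y^{-6}).
$$

The wires have total mass $O(N)$, so those pairs contribute $O(N^3Y^{-5})$. ∎

### 4.3. Heights of small stress

**Proposition 5.** *There is an absolute constant $\theta>0$ such that, if $G(h)\le\theta$ for some $h$, the system has a solution.*

*Proof.* Take $\theta<1/4$ sufficiently small. Consider a pair with $m_im_l\ge1$, and write $d_{il}^2=|p_i-p_l|^2+a_{il}$. We have $|\xi_{il}|\le\sqrt{\theta/(m_im_l)}\le1$, and (2) gives

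$$
|(h_i-h_l)^2-a_{il}|\le3d_{il}^2|\xi_{il}|\le3d_{il}^2\sqrt{\frac{\theta}{m_im_l}} . \tag{6}
$$

*The rods are rigid.* Let $\delta_t$ be the successive height increments along rod $j$, and $\xi_t$ the corresponding relative errors. There are fewer than $2X$ increments, and each product of masses is at least $2X$. The Cauchy–Schwarz inequality gives $\sum_t|\xi_t|\le\sqrt\theta$. For those pairs $d^2=2$ and $a=1$, so by (6)

$$
\sum_t\big||\delta_t|-1\big|\le\sum_t|\delta_t^2-1|\le6\sqrt\theta .
$$

For sites two steps apart, $d=2$ and $a=0$, hence $(\delta_t+\delta_{t+1})^2\le12\sqrt\theta$. The increments must therefore alternate in sign. Thus there is $\tau_j=\pm1$ such that every site $i$ of the rod satisfies

$$
h_i=h_{\mathrm{first}(j)}+\tau_j\chi_i+O(\sqrt\theta). \tag{7}
$$

*The chains are closed.* The two sites bordering a gap have $m_im_l\ge W^4$, $d\le3W$ and $a=0$. The two posts of an equation have $m_im_l=X^4$, $d\le8X$ and $a=0$. In both cases, (6) shows that the heights differ by $O(\theta^{1/4})$. Together with (7), this shows that the sum of the four $\tau_j$ of an equation is $O(\theta^{1/4})$. Being an integer, the sum is zero.

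Translate the heights so that the first post has height 0. The same estimates show that all rod heights are $O(N)$.

*Each wire has one sign.* Apply (6) to a wire site $z$ and the first post. The product of masses is at least $\mu X^2=WY^{-4}$, while $d\le9NX$ and $a=W^2$. As $\sqrt W\ge Y^{12}$,

$$
|h_z^2-W^2|\le243\,N^2Y^4W^{-1/2}\,W^2\le W^2/2 .
$$

In particular $|h_z|\ge W/2$. Two consecutive sites of a wire have dissimilarity $\psi(1)=Y^{-6}$. If their heights had opposite signs, their term would be at least $\mu^2(WY^6-1)^2\ge1/4>\theta$. All heights on wire $v$ thus have one sign $s_v$.

*The rods agree with the wires.* Let $z$ be the probe of slot $j$, and let $i_0,i_1$ be the sites of rod $j$ at positions $c_j,c_j+1$. For $i\in\{i_0,i_1\}$, we have $m_zm_i=W^2$ and $d_{zi}\le W$. Hence (6) gives

$$
|(h_z-h_i)^2-(W-\chi_i)^2|\le3W\sqrt\theta .
$$

Since $|h_i|=O(N)<W/2$, the sign of $h_z-h_i$ is $s_{v(j)}$. Therefore

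$$
s_{v(j)}(h_z-h_i)=W-\chi_i+O(\sqrt\theta).
$$

Subtracting the two relations gives $s_{v(j)}(h_{i_1}-h_{i_0})=1+O(\sqrt\theta)$. By (7), $\tau_j=s_{v(j)}$. The signs $s_v$ then solve every equation. ∎

### 4.4. Triangle inequalities

Shortening only consecutive pairs of a wire would violate the triangle inequality by a large factor. The function $\psi$ spreads the violation over many scales.

**Proposition 6.** *The instance of Section 4.1, with its anchors, is a $(6/q)$-metric.*

*Proof.* Choose orthonormal vectors $u_v$ indexed by the variables. Represent a rod site or an anchor by $(p_i,0)$, and a site of wire $v$ by $(p_i,Wu_v)$. Let $\rho$ be the Euclidean distance between those points.

Every pair satisfies $|d-\rho|\le W/q$. Indeed the difference is at most 1, except within a wire. There it vanishes for $r\ge W$, and for $t=r/W<1$ it equals

$$
Wt(1-t^{1/q})\le Wt\ln(1/t)/q\le W/q .
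$$

Call each rod, each wire and each anchor a group. Sites of different groups have $d\ge W/2$. If $i,j,l$ are not all in one group, then $d_{il}+d_{lj}\ge W/2$, and

$$
d_{ij}\le d_{il}+d_{lj}+3W/q\le(1+6/q)(d_{il}+d_{lj}).
$$

Within a rod, $d$ is Euclidean. Within a wire, put $\beta=1+1/q$. As $\psi(r)/r^\beta$ is nonincreasing,

$$
\psi(r)+\psi(r')\ge\frac{r^\beta+r'^\beta}{(r+r')^\beta}\,\psi(r+r')\ge2^{-1/q}\psi(r+r').
$$

Since $\psi$ is increasing and $2^{1/q}\le1+1/q$, the claim follows. ∎

### 4.5. Hardness of approximation

**Theorem 1.** *For every $\epsilon>0$ there is $c>0$ such that it is NP-hard to approximate the optimal KK stress of $n$ objects in the plane within a factor $n^c$. This holds for $\epsilon$-metrics whose aspect ratio is polynomial in $n$.*

*Proof.* We may assume $\epsilon\le1$. Take $q\ge12/\epsilon$ and $Y$ polynomial in $N$, and apply Proposition 3 to the construction. The resulting instance is an $\epsilon$-metric, by Proposition 6 and the remark after Proposition 1.

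If the system has a solution, (4) and Proposition 4 give $Q=O(1/Y)$. Otherwise, (4) and Proposition 5 give $Q=\Omega(1)$. The two cases are separated by a factor $\Omega(Y)$, while $n$ is polynomial in $Y$. ∎

Notice that the proof is unchanged for $k>2$, with the positions on the first axis of $\mathbb R^{k-1}$.

The aspect ratio can be reduced under the Exponential Time Hypothesis (ETH), according to which 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$ [16].

**Theorem 2.** *Assume ETH. For every $\epsilon>0$ there is $C$ such that no polynomial time algorithm approximates the optimal KK stress in the plane within a constant factor on $\epsilon$-metrics with $\Delta\le(\log_2n)^C$.*

*Proof.* Reduce a formula with $\nu$ variables to a balanced system, and apply the reduction of Theorem 1 with $Y\ge\nu$. The number $n_0$ of objects and the aspect ratio are at most $\nu^a$, for a constant $a$. Proposition 3 also gives $n_0\le2K^2/Y$.

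Replace each object by $t=2^{\lceil\sqrt\nu\rceil}$ copies. Copies of different objects keep their dissimilarity. Copies of one object receive the smallest dissimilarity of the instance. This preserves the aspect ratio and the $\epsilon$-metric property.

The new optimal stress is at least $t^2E^*$, as can be seen by choosing one copy of each object at random. It is at most $t^2(E^*+n_0/2)$, since all copies of an object can be placed at the same point. The gap is therefore still $\Omega(Y)$.

The new instance has $n=tn_0$ objects, so $\Delta\le(\log_2n)^{2a}$. A polynomial time algorithm with a constant factor would decide the formula in time $2^{O(\sqrt\nu)}$. ∎

In particular, ETH excludes a constant factor in time $n^{O(1)}2^{\Delta^{1/C}}$. For a multiplicative guarantee, an exponential dependence on a power of $\Delta$, as in [5], cannot be replaced by the quasi-polynomial dependence of [6].

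## 5. The Kamada–Kawai stress on the line

On the line, no coordinate is left to keep the constraints apart. As the relative error is invariant under scaling, we can keep them apart by giving each one its own scale.

**Theorem 3.** *Let $k=1$, $\alpha=2$ and $\epsilon>0$. A polynomial time $C$-approximation of the optimal stress of $\epsilon$-metrics gives a polynomial time $O(C)$-approximation of Min-UnCut. By [12], every constant factor is therefore NP-hard.*

*Proof.* Let the graph have $N$ vertices and edges $g=1,\dots,M$. Fix an integer $q\ge\max(4,4/\epsilon)$ and a large integer $Y\ge N+M$. Put $T=Y^{6q}$ and $\beta=1+1/q$.

Each vertex has a wire with sites $t=0,\dots,MYT$. Site $t$ has **radius** $w_t=(1+1/T)^t$. For each edge $g$, the sites of index $gYT$ on the wires of its two ends are probes, of mass 1. The other wire sites are light, of mass $MT^{-\beta}$. One more site $o$ has mass $T^\beta$, and its dissimilarity to each site is the radius of that site. For sites of radii $w\le w'$, we set

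$$
d=w+w'\ \text{ on different wires},\qquad d=(w'-w)(1-w/w')^{1/q}\ \text{ on the same wire}.
$$

*Upper bound.* Given optimal signs $s_v$, put $x_o=0$ and place site $t$ of wire $v$ at $s_vw_t$. Pairs containing $o$ are exact. Pairs on different wires have $|\xi|\le1$. For sites $u$ steps apart on one wire, $1-w/w'\ge u/(T+u)$, so that $\xi^2\le(1+T/u)^{1/2}$.

The light sites have total mass $\omega=O(Y^{-2})$. For a fixed wire site $i$, the sum of $m_l\xi_{il}^2$ over light sites $l$ is thus $O(\omega+MT^{1-\beta})=O(Y^{-2})$. The wires have total mass $O(Y)$, so pairs containing a light site contribute $O(1/Y)$.

Probes of different edges have $w/w'\le2^{-Y}$, hence $\xi=O(2^{-Y})$. The two probes of one edge contribute 1 if the edge is uncut and 0 otherwise. Therefore $E^*\le U+O(1/Y)$.

*Lower bound.* Consider a layout with $x_o=0$. If a site of radius $w$ has $|x_i|\notin[w/2,3w/2]$, its pair with $o$ contributes at least $M/4$. Assume that this does not happen.

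If a wire changes sign between sites $t-1$ and $t$, then $\ell\ge w_t/2$ and $d=w_t(T+1)^{-\beta}$. This gives $\xi\ge T^\beta/4$ and a contribution of at least $M^2/16$. Otherwise each wire has one sign. The probes of an uncut edge then have $\ell\le d/2$ and contribute at least $1/4$. As $U\le M$, we get $E^*\ge U/16$ in all cases.

*Triangle inequalities.* For radii $w<w'<w''$ on one wire, the largest dissimilarity is $d(w,w'')$, and

$$
d(w,w')+d(w',w'')\ge\frac{(w'-w)^\beta+(w''-w')^\beta}{(w'')^{1/q}}\ge2^{-1/q}d(w,w'').
$$

For the other triples, let $\rho\ge d$ be the tree metric obtained by dropping the factor $(1-w/w')^{1/q}$, and let $\bar w$ be the largest radius in the triple. At most one pair has $d<\rho$, and $\rho-d\le\bar w/q$ as in Proposition 6. The triple has $\rho$-diameter at least $\bar w$, so $\rho_{il}+\rho_{lj}\ge\bar w$. Hence

$$
d_{il}+d_{lj}\ge(1-1/q)(\rho_{il}+\rho_{lj})\ge(1-1/q)d_{ij}.
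$$

The instance is thus a $(2/q)$-metric.

Proposition 1 with $K=T^\beta$ now gives an ordinary $\epsilon$-metric whose optimal stress is $\Theta(K^2U)$. It has polynomially many objects, and its dissimilarities have polynomially many bits. ∎

Notice that the aspect ratio is exponential in this construction, unlike in Section 4.

## 6. Sammon's mapping and other weights

One might hope that weights milder than those of the KK stress make the problem tractable. We show that they do not allow a constant factor either.

In this section $0<\alpha<2$, and we are given a graph with vertices $1,\dots,N$ and edges $g=1,\dots,M$. By (5), it is enough to build a height problem that is $D$-bounded for a polynomial $D\ge M$, with all $b_i\ge1$ and $H^*=\Theta(U)$. We write $o(1)$ for terms that vanish when the parameter $Y$ below grows.

### 6.1. Dissimilarities in the plane

**Proposition 7.** *For $k=2$, there is such a height problem with $U\le H^*\le4U+o(1)$.*

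*Proof.* Take an integer $Y\ge(N+M)^2$ and put $T=Y^5$. Each vertex has a wire with sites at the positions $t/T$, for $t=0,\dots,MYT$, all of nominal height 1. For each edge $g$, the sites at position $gY$ on the wires of its ends are probes, of mass 1. The other sites have mass $T^{-3}$.

With $r=|p_i-p_j|$, we set $d=\sqrt{r^2+4}$ on different wires and $d=r$ for nonconsecutive sites of one wire. For consecutive sites we set

$$
d=(m_im_j/M)^{1/\alpha}\le1/T,
$$

so that their term is exactly $M(\ell-d)^2$.

A change of sign along a wire contributes at least $M\ge U$. If there is none, the signs define a cut. The two probes of an edge then contribute $2^{2-\alpha}\in[1,4]$ if it is uncut and 0 otherwise. This proves the lower bound.

For the upper bound, use the signs of an optimal cut. Nonconsecutive pairs on a wire are exact. Consecutive pairs contribute at most $NMYT\cdot M/T^2=o(1)$. By (1), a pair on different wires contributes at most $16m_im_j/d^2$. The sum is $O(M^2/Y^2)=o(1)$ over probes of different edges. It is also $o(1)$ over pairs containing a site of mass $T^{-3}$, since those sites have total mass $O(Y^2/T^2)$. ∎

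### 6.2. Euclidean data in dimension three and above

With one more coordinate, no dissimilarity has to be shortened. Two chains of sites can cross at little cost when their nominal heights are very different.

**Proposition 8.** *For $k\ge3$, there is such a height problem with $U\le H^*\le O(U)+o(1)$, in which the dissimilarities are the distances between points $(p_i,v_i)\in\mathbb R^{k-1}\times\mathbb R^2$ with $\|v_i\|=b_i$.*

*Proof.* Choose integers $Y\ge100$ and $W$, polynomial in $N+M$, with $Y^{\alpha/2}\ge(NM)^2$ and $W^{\alpha/2}\ge Y^{10}$. Put $X=WY$. Positions use only the first two coordinates. Each site has an angle $\phi_i$, and $v_i=b_i(\cos\phi_i,\sin\phi_i)$.

- Vertex $a$ has a **rail**, with sites at $(t,aX)$ for $t=0,\dots,MX$. They have nominal height 1 and angle 0. If $a$ is an end of edge $g$, the site at $(gX,aX)$ is a **junction** of $g$, of mass $W^{1+\alpha/2}$. The other rail sites are light, of mass $M$.
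- Edge $g$, with ends $a<a'$, has a **bridge**. Put $L=(a'-a)Y$. The bridge has sites at $(gX,aX+tW)$ for $t=0,\dots,L$, with nominal height $W$, angle $\pi t/L$ and mass $W^{\alpha/2-1}$.

*Lower bound.* A change of sign between neighbors on a rail gives $\ell=\sqrt5$ and $d=1$, and contributes at least $M$. Assume therefore that each rail has one sign. For an uncut edge, at least one of the following events occurs.

- Two neighbors on its bridge have opposite signs. Then $\ell=\sqrt5\,W$ and $d\le1.1W$.
- Bridge site 0 and the first junction have opposite signs. Then $\ell=W+1$ and $d=W-1$.
- Bridge site $L$ and the second junction have the same sign. Then $\ell=W-1$ and $d=W+1$.

The product of masses is $W^{\alpha-2}$ in the first case and $W^\alpha$ in the other two. Each event contributes at least 1, so $H^*\ge U$.

*Upper bound.* Give the rails the signs of an optimal cut, and each bridge the sign of its first junction. Put $\kappa_i=m_ib_i^2$ and $\lambda_{ij}=\cos(\phi_i-\phi_j)-s_is_j$. Then $\ell_{ij}^2-d_{ij}^2=2b_ib_j\lambda_{ij}$, and by (1) the term of the pair is at most

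$$
4\kappa_i\kappa_j\lambda_{ij}^2\,d_{ij}^{-2-\alpha}. \tag{8}
$$

Pairs on one rail are exact, and all other pairs have $d\ge W/2$. The sum of the $\kappa_i$ is $O(Y^4W)$ over light sites and $O(Y^4W^{1+\alpha/2})$ over all sites. Pairs containing a light site thus contribute $O(Y^8W^{-\alpha/2})=o(1)$.

There are $O(NMY)$ junctions and bridge sites, all with $\kappa_i=W^{1+\alpha/2}$. For two of them, (8) reads $4\lambda_{ij}^2(W/d_{ij})^{2+\alpha}$. Pairs belonging to different edges have $d\ge X$ and contribute $O(N^2M^2Y^{-\alpha})=o(1)$.

Within one edge, give the two junctions the indices 0 and $L$. If the edge is cut, two sites whose indices differ by $u$ have $|\lambda|=1-\cos(\pi u/L)$ and $d\ge uW$. The edge contributes

$$
O\Big(L\sum_{u=1}^L(u/L)^4u^{-2-\alpha}\Big)=O(Y^{-\alpha}),
$$

which sums to $o(1)$ over the edges. If the edge is uncut, only the pairs containing its second junction change. They contribute $O\big(\sum_{u\ge0}(1+u)^{-2-\alpha}\big)=O(1)$. ∎

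**Theorem 4.** *Let $0<\alpha<2$ be rational. A polynomial time $C$-approximation of the optimal stress gives a polynomial time $O(C)$-approximation of Min-UnCut in each of the following cases, even for a polynomial aspect ratio:*

1. *$k=2$, for arbitrary dissimilarities;*
2. *$k\ge3$, for the Euclidean distances between rational points of $\mathbb R^{k+1}$.*

*By [12], every constant factor is therefore NP-hard in both cases.*

*Proof.* Apply (5) to Proposition 7 or 8, with $D\ge M$ large and polynomial in the size of the graph. As $U\ge1$, this gives $Q=\Theta(U)$. In the second case, the remark after Proposition 3 keeps the instance Euclidean. ∎

For $\alpha=1$, this covers Sammon's mapping of dissimilarities into the plane, and of points of $\mathbb R^4$ into $\mathbb R^3$.

## 7. Conclusion

Unless P = NP, the Kamada–Kawai stress of general dissimilarities has no polynomial time constant factor approximation, on the line or in the plane. In the plane the hardness factor is polynomial, and under ETH a constant factor is already out of reach for $\Delta\le(\log_2 n)^C$. We have not optimized $C$, and smaller powers of $\log n$ are not excluded. Constant factors are also NP-hard for Sammon's mapping, including on Euclidean data in dimension three.

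Two questions remain open. The first concerns exact metrics in dimensions one and two. The exponent in Theorem 1 vanishes with $\epsilon$, and our constructions in those dimensions rely on a violation of the triangle inequality. The second is whether a constant factor can be obtained on the line in time polynomial in $n$ and $\Delta$, since Theorem 3 uses an exponential aspect ratio.
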